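# Localization of correlations in one-dimensional binary networks with random directed connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a ring of binary units with uniform connections of range $R$, each spatial Fourier mode of the correlations has its own timescale. Shi, Zeraati, Levina and Engel derived this description, proposed extending it to random band connectivity, and anticipated a localization transition. We determine how far the extension goes when interactions are linear and excitatory and all units receive the same total input weight. Each unit independently spreads its input over about $K$ of its $2R$ neighbors, with nondegenerate disorder, $R\to\infty$, and $K$ at least a fixed power of $R$. We prove that the Fourier description holds with vanishing error if the ring or the predicted correlation length is much shorter than an explicit length $\ell\asymp KR^2$, and that this order cannot be improved. Beyond $\ell$, on a large enough ring and for global timescales $\tau\le\exp(K^{1/5})$, the network splits into fully correlated, mutually uncorrelated domains. The correlation length then grows as a squared logarithm of $\tau$ instead of $\sqrt\tau$, and the multiple timescales collapse to one. For dense bands, at couplings whose predicted correlation length is comparable to the number of units $N$, the transition occurs at $R\asymp N^{1/3}$.

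## I. Introduction

Cortical activity is correlated over distance and over time [1,2]. Local activity in visual cortex has several timescales, which have been attributed to the spatial arrangement of recurrent connections [3]. To use correlations as evidence about wiring, one needs to know which predictions of a lattice model survive when the wiring is irregular.

Shi et al. [4] computed the correlations of binary units [5] that are connected uniformly to all neighbors within a radius $R$. They found a sum over Fourier modes, each with a separate timescale. The correlation length grows as the square root of the slowest timescale, and distant pairs have slower correlations than nearby pairs. The calculation needs translation invariance. As a next step they proposed random band connectivity, and they suggested that correlations pass from a localized to a delocalized phase as $R$ increases.

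Existing results on band matrices do not locate this transition. For centered Hermitian matrices of size $N$, bulk eigenvectors delocalize at bandwidth $N^{1/2}$ [6,7], and edge statistics change at $N^{5/6}$ [8]. For band random graphs, a transition at the upper spectral edge occurs at $N^{3/5}$ [9]. Localization has also been studied in neural rings with a few connections of random sign per unit [10,11]. None of these ensembles has nonnegative, directed weights with a fixed total input per unit. This constraint is what keeps the mean activity and the global timescale of Ref. [4] unchanged.

A matrix with this constraint defines a random walk in a random environment. With nearest-neighbor steps, the walk is trapped in the valleys of a random potential [12]. Bolthausen and Goldsheid [13] extended this result to steps of fixed bounded range, with a potential defined through products of random matrices. Weak-disorder limits are known for nearest-neighbor steps [14,15]. For such steps, Le Doussal and Monthus [16] predicted by a renormalization argument that particles react when they share a valley, and meetings of independent walkers were studied rigorously in Refs. [17,18]. These results do not give the dependence on $R$. They also do not cover wide, diluted bands, in which walkers can pass each other many times without meeting.

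We identify the potential for wide bands, with an error that tends to zero. This gives a length $\ell\asymp KR^2$, where $K$ is the effective number of inputs per unit. Under the assumptions of Sec. II, we prove that the Fourier theory holds below $\ell$ and fails at $\ell$. Above $\ell$, for large rings and global timescales up to $\exp(K^{1/5})$, we find the limiting correlations, which have the valley structure predicted in Ref. [16].

Section II defines the model, and Sec. III states the results. Section IV introduces a harmonic coordinate, which we use to derive the correlations in the delocalized (Sec. V) and localized (Sec. VI) regimes. The appendices prove the estimates stated in Sec. IV.

## II. Network model

### A. Random band connectivity

We place $N\ge10R$ units on a ring. Unit $x$ receives weight $P_{xy}$ from unit $y$, where $0<|y-x|\le R$. The uniform connectivity of Ref. [4] is the matrix $P_0$ of convolution with $p(z)=1/(2R)$, $0<|z|\le R$. The variance of $p$ is $\sigma^2=(R+1)(2R+1)/6$.

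In the random network, the rows $(P_{x,x+z})_{0<|z|\le R}$ are independent and identically distributed. Their law is invariant under permutations of the $2R$ entries. For a fixed $\gamma>0$ and some $K\ge R^\gamma$, we assume

$$
0\le P_{xy}\le\frac1K,\qquad \sum_yP_{xy}=1,\qquad D:=\mathbb E\sum_z\big(P_{0z}-p(z)\big)^2\ge\frac\gamma K . \tag{1}
$$

It follows that $K\le2R$ and $D\le1/K$. Two examples are:

- **Random dilution.** Each unit chooses $K$ neighbors uniformly and gives each weight $1/K$, with $R^\gamma\le K\le2(1-\gamma)R$. Here $D=1/K-1/(2R)$.
- **Random weights.** Weights are drawn independently from a fixed nonconstant law on a compact subset of $(0,\infty)$, and each row is normalized. Here $K\asymp R$.

### B. Dynamics and equations for correlations

The state $S_x\in\{0,1\}$ changes with the linearized rates of Ref. [4],

$$
\omega(0\to1)=\alpha_1+g\sum_yP_{xy}S_y,\qquad \omega(1\to0)=\alpha_2-g\sum_yP_{xy}S_y ,
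$$

where $\alpha_1>0$ and $0<g<\alpha_2$. We use the intrinsic timescale as the unit of time, so $\alpha_1+\alpha_2=1$. For every realization of $P$, the global timescale is $\tau=1/(1-g)$, and every unit has stationary mean $\bar S=\alpha_1\tau$.

We study the stationary correlations

$$
\rho_{xy}(t)=\frac{\operatorname{Cov}(S_x(0),S_y(t))}{\bar S(1-\bar S)},\qquad t\ge0 .
$$

Define the operator

$$
\mathcal Pf(x,y)=\tfrac12\sum_z\big[P_{xz}f(z,y)+P_{yz}f(x,z)\big].
$$

The moment equations give $\rho_{xx}(0)=1$ and $\rho(0)=g\mathcal P\rho(0)$ off the diagonal. They also give $\dot\rho_{xy}=-\rho_{xy}+g\sum_zP_{yz}\rho_{xz}$.

The operator $\mathcal P$ describes two walkers $X,Y$. At each step one of them, chosen at random, moves according to $P$. Let $T$ be the first step at which they coincide. The solution of the moment equations is

$$
\rho_{xy}(0)=\mathbf E_{x,y}\,g^T,\qquad \rho_{xy}(t)=e^{-t/\tau}\,\mathbf E_y\,\rho_{x,Y_{n(t)}}(0). \tag{2}
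$$

In the second formula, $Y$ alone makes a Poisson number $n(t)$ of steps, with mean $gt$. This is the standard duality of the noisy voter model [19]. Boldface $\mathbf E$ averages over walkers, while $\mathbb P$ and $\mathbb E$ refer to the connectivity.

By Eq. (2), $\rho_{xy}(0)$ increases with $\tau$, and $\rho_{xy}(t)\le e^{-t/\tau}$. Moreover, the first $B\tau$ steps of the walkers determine $\rho_{xy}(t)$ up to an error that vanishes as $B\to\infty$, uniformly in $t$.

### C. Length scales

The correlation length of the uniform network is $L=\sigma\sqrt{\tau/2}$. Random connectivity also gives each unit a left–right imbalance $m_x$, whose partial sums define a potential $V$:

$$
m_x=\frac2{\sigma^2}\sum_zzP_{x,x+z},\qquad V(x)-V(x-1)=-m_x,\qquad V(0)=0 .
$$

The $m_x$ of distinct units are independent and centered. Permutation invariance and the fixed row sum give $\operatorname{Var}m_x=1/\ell$, where

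$$
\ell=\frac{\sigma^2(2R-1)}{8RD}\sim\frac{R^2}{12D}\asymp KR^2 . \tag{3}
$$

The lengths $L$ and $\ell$ are equal when $\tau$ equals $\tau_c=2\ell^2/\sigma^2\asymp K^2R^2$.

All limits are taken along sequences of parameters with $R\to\infty$. We write $a\ll b$ for $a/b\to0$, and $a\asymp b$ when $a/b$ stays between two positive constants. Constants $c,C>0$ may depend on $\gamma$.

## III. Correlations on the two sides of the transition

Throughout this section, the network satisfies the assumptions of Sec. II.

### A. Range of validity of the Fourier modes

For large $R$, the mode expansion of Ref. [4], normalized to one at the origin, takes the form

$$
\rho^F(\Delta,t)=\frac1G\Big[\delta_{\Delta,0}\,e^{-t}+\frac1N\sum_{k\in2\pi\mathbb Z/N}\tau(k)\cos(k\Delta)\,e^{-t/\tau(k)}\Big], \tag{4}
$$

$$
\tau(k)=\frac{\tau}{1+k^2L^2},\qquad G=1+\frac L{\sigma^2}\coth\frac N{2L}.
$$

**Theorem 1.** *If $\min(N,L)\ll\ell$, then for every sequence of separations $0\le\Delta\le N/2$,*

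$$
\sup_{t\ge0}\big|\rho_{0\Delta}(t)-\rho^F(\Delta,t)\big|\to0\quad\text{in probability}. \tag{5}
$$

For the uniform matrix $P_0$, the same proof gives Eq. (5) with no restriction on $\min(N,L)$. Thus a single realization of the random network has the correlations of the uniform one, without averaging over units.

For example, when $R^2\ll L\ll N$, Eq. (4) gives the spatial profile $e^{-\Delta/L}$ and the autocorrelation $\operatorname{erfc}\sqrt{t/\tau}$, a continuous mixture of exponentials. Its average timescale at distance $\Delta=O(L)$ is asymptotically $(\tau/2)(1+\Delta/L)$.

### B. Correlated domains

For $L\gg\ell$, set

$$
\Gamma=2\ln(L/\ell)=\ln(\tau/\tau_c),\qquad \xi=\ell\,\Gamma^2 .
$$

A point $x$ is a *$\Gamma$-maximum* of $V$ if there are $y<x<z$ such that $V\le V(x)$ on $[y,z]$ and $V(y),V(z)\le V(x)-\Gamma$. A $\Gamma$-minimum is defined in the same way with $-V$. We call an interval between consecutive $\Gamma$-maxima a *domain*.

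**Theorem 2.** *Suppose that $L\gg\ell$, $N\gg\xi$ and $\ln\tau\le K^{1/5}$. Let $\Delta\ge0$ satisfy $\Delta/\xi\to r\in[0,\infty)$, and let $\mathcal A$ be the event that $[0,\Delta]$ contains no $\Gamma$-maximum. Then*

$$
\sup_{t\ge0}\big|\rho_{0\Delta}(t)-\mathbf 1_{\mathcal A}\,e^{-t/\tau}\big|\to0\quad\text{in probability}, \tag{6}
$$

*and $\mathbb P(\mathcal A)$ converges to*

$$
\Phi(r)=\sum_{n\ge0}\Big(\frac r{\lambda_n}+\frac3{2\lambda_n^2}\Big)e^{-\lambda_nr},\qquad\lambda_n=\frac{\pi^2(2n+1)^2}8 . \tag{7}
$$

Since $\Phi(0)=1$, the autocorrelation becomes the single exponential $e^{-t/\tau}$. Pairs within a domain share this profile, so their timescale does not grow with distance. The averaged spatial profile has width

$$
\xi\int_0^\infty\Phi(r)\,dr=\tfrac43\,\ell\ln^2(\tau/\tau_c),
$$

whereas the uniform network has width $L=\ell\sqrt{\tau/\tau_c}$.

### C. The threshold

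**Theorem 3.** *If $L\asymp\ell$ and $L=O(N)$, there are separations $\Delta\asymp L$ such that $\rho^F(\Delta,0)\ge1/2$ for large $R$, while*

$$
\liminf_{R\to\infty}\ \mathbb P\big(\rho_{0\Delta}(0)\le1/4\big)>0 .
$$

**Corollary.** *Suppose that $L=O(N)$ and $\ln\tau\le K^{1/5}$. Then Eq. (5) holds for all sequences of separations if and only if $\tau\ll K^2R^2$.*

*Proof.* The condition is equivalent to $L\ll\ell$, which suffices by Theorem 1. If it fails, some subsequence has $L\asymp\ell$ or $L\gg\ell$. Theorem 3 covers the first case. In the second, take $\Delta=\lfloor\xi\rfloor\ll L$. Then $\rho^F(\Delta,0)\to1$, whereas $\mathbb E\rho_{0\Delta}(0)\to\Phi(1)<1$. ∎

Now let $R$ be at least a fixed power of $N$, and choose the coupling so that $L\asymp N$. The threshold is then $N\asymp KR^2$. For $K\asymp R^a$ it is $R\asymp N^{1/(2+a)}$, and for dense bands it is $R\asymp N^{1/3}$. In dense bands with $R\gg N^{1/3}$, Theorem 1 applies at every coupling, so the limiting correlations show no disorder-induced transition at $N^{1/2}$, $N^{3/5}$ or $N^{5/6}$.

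## IV. Harmonic coordinate of the walk

In this section $10R\le N\le\ell\sqrt K$, and we extend $P$ periodically to $\mathbb Z$. Larger rings will be treated by copying an arc of rows onto a smaller ring. Walks on the two rings coincide until they leave that arc.

Put

$$
M=P-P_0,\qquad\eta=K^{-1/2},\qquad\mu=\eta/R\asymp\ell^{-1/2},\qquad\Lambda=\ln^2R .
$$

The notation $\tilde O$ hides a power of $\ln R$, so $\tilde O(\eta)=o(1)$. We write $\delta$ both for the unit mass at zero and for the indicator of the diagonal. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $b=\sigma^{-2}(P_0-1)|\cdot|$, which vanishes for $|z|\ge R$. There is an even function $\kappa$ on $\mathbb Z$ with*

$$
(1-P_0)\kappa=\delta-b,\qquad|\kappa(z)-\delta(z)|\le CR^{-1}e^{-2c|z|/R}.
$$

**Lemma 2.** *There are a constant $n_0\ge4$ and an event $\Omega$, invariant under rotations and reflections, such that $\mathbb P(\Omega^c)$ decays faster than any power of $R$. On $\Omega$, the following hold for all $x,y$ and all intervals $I$.*

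**(a)** *Both $|\sum_{z\in I}M_{xz}|$ and $|\sum_{z\in I}M_{zx}|$ are at most $\Lambda\eta$. Consequently, $|Mf(x)|$ is at most $\Lambda\eta$ times the total variation of $f$ on $[x-R,x+R]$.*

**(b)** $|\sum_zM_{xz}(\kappa-\delta)(z-y)|\le\Lambda\mu\,e^{-c|x-y|/R}$.

**(c)** *$|\sum_{z\in I}m_z|\le\Lambda\mu|I|^{1/2}$ if $|I|\le N$, and $\|Mm\|_\infty\le\Lambda^2\eta\mu$.*

**(d)** *On the ring, $M$ and $(1-M)^{-1}$ have norm at most $C$ in both $l^1$ and $l^\infty$.*

**(e)** *On the ring, $|\mathcal P^n\delta(x,y)-(P_0^n)_{xy}|\le Cn\Lambda\mu$ for $n\ge n_0$.*

**(f)** *From any start, the expected number of steps before $T$ with the walkers within distance $2R$ is $O(R)$. For distance $R\ln^2R$, it is $\tilde O(R)$.*

The main step is the following proposition, proved in Appendix B.

**Proposition 3.** *With probability tending to one, $\Omega$ occurs and there are functions $h,H,u$ on $\mathbb Z$, with $u>0$, $u_0=1$ and $H(0)=0$, such that, uniformly in $x,y$:*

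**(a)** *$Ph=h$ and $h(x+N)=u_Nh(x)+H(N)$.*

**(b)** *$H(x+1)-H(x)=(1+o(1))u_x$ and $h(x)=H(x)+o(R)u_x$.*

**(c)** *For $|y-x|\le N$, $\ \ln(u_y/u_x)=V(y)-V(x)+o(1)$. This is $o(1)$ if also $|y-x|\le R^2\sqrt K$.*

Thus $h(X)$ is a martingale whose coarse slope is $e^V$. We work on this event from now on and interpolate $H$ linearly. By Proposition 3 and Lemma 2(a),

$$
h(y)-h(x)=u_x\,[y-x+o(R)]\quad\text{for }|y-x|\le3R,
$$

$$
\sum_yP_{xy}[h(y)-h(x)]^2=(1+o(1))\,\sigma^2u_x^2 . \tag{8}
$$

Although $h$ need not be monotone, it satisfies

$$
h(y)-h(x)\ge(2-o(1))R\max(u_x,u_y)\qquad\text{if }y-x>2R. \tag{9}
$$

## V. Delocalized regime

This section proves Theorem 1. Passing to subsequences, we may assume either $N\ll\ell$, or $L\ll\ell=O(N)$. Sections V A–C treat the first case.

### A. A periodic coordinate

Kolmogorov's inequality gives $V=o(1)$ on $[-3N,3N]$ with probability tending to one. Hence $u=1+o(1)$ there. Define $\zeta=\Theta\circ h$, where

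$$
\Theta(s)=\frac N{\ln u_N}\ln\Big[1+\frac{(u_N-1)s}{H(N)}\Big],
$$

interpreted by continuity if $u_N=1$. Proposition 3(a) gives $\zeta(x+N)=\zeta(x)+N$. For $|s|\le3N$, we have $\Theta'=1+o(1)$ and $\Theta''=o(1/N)$. Therefore

$$
\zeta(y)-\zeta(x)=(1+o(1))(y-x)+o(R),\qquad P\zeta-\zeta=o(R^2/N), \tag{10}
$$

and one step of $\zeta(X)$ has second moment $(1+o(1))\sigma^2$.

It is enough to treat $R^{5/4}\le L\le R^4$, with estimates uniform over pairs. At the lower endpoint the result gives $\rho(0)=\delta+o(1)$, and at the upper endpoint it gives $\rho(0)=1-o(1)$. Monotonicity in $\tau$ extends these statements to smaller and larger $L$, respectively. After one or more steps, a walker is at any given site with probability at most $1/K$. Equation (2) then gives $\rho(t)=\delta e^{-t}+o(1)$ and $\rho(t)=e^{-t/\tau}+o(1)$ in these two ranges, in agreement with Eq. (4).

### B. Equal-time correlations

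We construct an approximate solution of the stationary equation. Let

$$
\chi(s)=\frac1{GN}\sum_k\tau(k)e^{iks}=\frac L{G\sigma^2}\,\frac{\cosh[(N/2-s)/L]}{\sinh(N/2L)}\qquad(0\le s\le N),
$$

extended periodically. It satisfies $\chi\le\chi(0)=1-1/G$ and $|\chi'|\le\min(1/L,N/L^2)$. Away from multiples of $N$, $\chi''=\chi/L^2$. On $(-N,N)$, the function $\chi(s)+|s|/(G\sigma^2)$ is $C^2$, with second derivative $\chi/L^2$.

Choose representatives with $|x-y|\le N/2$, and put $Z=\zeta(x)-\zeta(y)$. If $|x-y|>2R$, one step cannot carry $Z$ across a kink of $\chi$. If $|x-y|\le2R$, Eq. (10) and Lemma 2(a) give $(\mathcal P-1)|Z|=\sigma^2b(x-y)+o(R)$. Taylor's formula for the smooth part now yields

$$
(\mathcal P-1)\chi(Z)=\frac{\chi(Z)}\tau-\frac{b(x-y)}G+o(1/\tau)+o(1/R)\,\mathbf 1_{|x-y|\le2R}. \tag{11}
$$

To cancel the term containing $b$, let $\kappa_0$ be the periodization of $\kappa-\sum_{j=0}^{n_0-1}p^{*j}$, and set

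$$
\psi(x,y)=\sum_{j=0}^{n_0-1}\mathcal P^j\delta(x,y)+\kappa_0(x-y).
$$

Since $\mathcal P^j\delta\le1/K$ for $j\ge1$ and $\kappa_0=O(1/R)$, we have $\psi=\delta+o(1)$. On the ring, Lemma 1 gives $(P_0-1)\kappa_0=b-p^{*n_0}$. Parts (a), (b) and (e) of Lemma 2 then give

$$
(\mathcal P-1)\psi=b-\delta+\tilde O(\mu)\,e^{-c|x-y|/R}. \tag{12}
$$

The function $\Psi=\chi(Z)+\psi/G$ equals $1+o(1)$ on the diagonal. Off the diagonal, Eqs. (11) and (12) show that

$$
|g\mathcal P\Psi-\Psi|\le o(1/\tau)+o(1/R)\,\mathbf 1_{|x-y|\le2R}+\tilde O(\mu)\,e^{-c|x-y|/R}.
$$

Sum this residual along the walk, with weight $g^j$ at step $j<T$. By optional stopping and Lemma 2(f),

$$
\big|\mathbf E_{x,y}\,g^T\Psi(X_T,Y_T)-\Psi(x,y)\big|\le o(1)+\tilde O(\mu R)+\tau e^{-c\ln^2R}=o(1).
$$

Hence, uniformly over pairs,

$$
\rho_{xy}(0)=\delta_{xy}/G+\chi(Z)+o(1). \tag{13}
$$

### C. Time-delayed correlations

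Both $\rho$ and $|\rho^F|$ are at most $e^{-t/\tau}$, so we may restrict to $t\le B\tau$ with $B$ fixed. Insert Eq. (13) into Eq. (2). Its first term contributes $\delta_{xy}e^{-t}/G+o(1)$.

The Fourier coefficients of $\chi$ are positive, and those with $|k|L>B$ sum to $O(1/B)$. Every nonzero wave number satisfies $|k|\ge2\pi/N$. For $|k|L\le B$, Eq. (10) therefore gives

$$
g(P-1)e^{ik\zeta}=-\frac{k^2L^2}\tau\,e^{ik\zeta}+o(1/\tau).
$$

Integrating in time,

$$
\mathbf E_y\,e^{ik\zeta(Y_{n(t)})}=e^{ik\zeta(y)-k^2L^2t/\tau}+o(t/\tau).
$$

Summing over modes and then letting $B\to\infty$ gives Eq. (4), with $Z$ in place of $\Delta$ in the mode sum. That sum is $e^{-t/\tau}$ times a Gaussian average of $\chi$ with variance $\sigma^2t$. It is $(1/L)$-Lipschitz, and it is $o(1)$ at distances $\gg L$. By Eq. (10), we may replace $Z$ by $x-y$. This proves Theorem 1 for $N\ll\ell$.

For $P=P_0$, take $\zeta(x)=x$. The error in Eq. (12) is then absent, so no upper bound on $N$ or $L$ is needed.

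### D. Large rings

Suppose that $L\ll\ell=O(N)$. Copy the rows around a starting point onto a ring of size $N'=\lfloor\sqrt{L\ell}\rfloor$. In $B\tau$ steps, the martingale part of $\zeta(X)$ has variance $O(BL^2)$, and its total drift is $o(BL^2/N')$. By Doob's inequality, the walker stays within $o(N')$ of its start with probability tending to one.

If $\Delta\le N'/8$, both $\rho$ and $\rho^F$ agree with their values on the smaller ring up to $o(1)$. If $\Delta>N'/8$, apply the confinement separately around $0$ and $\Delta$. Both $\rho$ and $\rho^F$ are then $o(1)$. This completes the proof of Theorem 1. ∎

## VI. Localized regime

We copy the rows around the origin onto a ring of size $\min(N,\lfloor\ell\sqrt K\rfloor)$. Under the assumptions of Theorem 2, this size is $\gg\xi$, because $\Gamma\le K^{1/5}$. The confinement proved below shows that the replacement changes the correlations by $o(1)$.

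### A. Barriers

**Lemma 4.** *Let $J_1=[a,a+d]$ lie to the left of an interval $J_2$ of the same length $d\ge10R$. Suppose that $u\le u_-$ on $J_1$ and $u\ge u_+$ on $J_2$. A walker started at $x$ reaches or passes the right end of $J_2$ within $n$ steps with probability at most*

$$
\frac C{d\,u_+}\Big(\sum_{a\le y\le x+R}u_y+\frac{nR^2u_-}d\Big). \tag{14}
$$

*The mirror statement also holds.*

*Proof.* Define a convex function $\varphi$ by $\varphi(H(a))=0$ and

$$
\varphi'(H(s))=\min\{1,\max\{0,(s-a)/d\}\}.
$$

By Eq. (8), the drift of $\varphi(h(X))$ is at most $CR^2u_-/d$ per step. Its initial value is at most twice the sum in Eq. (14). At or beyond the right end of $J_2$, its value is at least $du_+/2$. Optional stopping gives the bound. ∎

### B. Confinement to a domain

By Donsker's theorem for triangular arrays, $V(\xi s)/\Gamma$ converges in law to a two-sided Brownian motion $W(s)$. We use a Skorokhod coupling in which the convergence is locally uniform almost surely. Proposition 3 then gives

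$$
\ln u_x=\Gamma\,W(x/\xi)+o(\Gamma)\qquad\text{for }x=O(\xi).
$$

We use the theorem of Neveu and Pitman [20]; see also Ref. [21]. The $1$-maxima and $1$-minima of $W$ alternate and form a stationary renewal process. Its spacings have Laplace transform $1/\cosh\sqrt{2\lambda}$. Almost surely, the height difference between consecutive extrema exceeds $1$.

Let $s_-<s_+$ be consecutive $1$-maxima, and let $s_0$ be the $1$-minimum between them. Local extrema of $W$ have distinct values, so $W(s_0)<W(s)<W(s_+)$ for $s_0<s<s_+$. Also,

$$
\max_{s_0\le s\le s'\le s_+}[W(s)-W(s')]<1, \tag{15}
$$

since a drop of size $1$ would create another $1$-maximum. The mirror statements hold on $[s_-,s_0]$.

Almost surely, neither $0$ nor $r$ is an extremum. Each $1$-maximum of $W$ persists under small uniform perturbations, and every limit of $1$-maxima of the approximating potentials is a $1$-maximum of $W$. Thus $\mathbf 1_{\mathcal A}$ converges to the indicator that $0$ and $r$ lie in the same interval $(s_-,s_+)$.

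Start a walker at $\xi s+o(\xi)$, where $s_-<s<s_+$. Apply Lemma 4 with

$$
J_1=[\xi s_0,\ \xi s_0+\ell],\qquad J_2=[\xi s_+-\ell,\ \xi s_+],\qquad n=B\tau .
$$

The first term of Eq. (14) vanishes for large $R$ if $s<s_0$. Otherwise it is at most

$$
\exp\Big\{-\Gamma\Big[W(s_+)-\max_{[s_0,s]}W\Big]+o(\Gamma)\Big\}\to0 .
$$

Since $\tau R^2/\ell^2\asymp e^\Gamma$, the second term is at most

$$
B\exp\big\{-\Gamma\,[W(s_+)-W(s_0)-1]+o(\Gamma)\big\}\to0 .
$$

The same holds on the left. The walker therefore stays in $\mathcal I=(\xi s_-,\xi s_+)$ for $B\tau$ steps with probability tending to one. By Eq. (2), units in different domains have correlation $o(1)$, uniformly in the time lag.

### C. Meeting within a domain

We now show that, with probability tending to one, two walkers in $\mathcal I$ meet within $o(\tau)$ steps unless one of them leaves $\mathcal I$. The estimates are uniform over starting positions, and each of the three stages below is stopped on exit from $\mathcal I$.

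Multiply $h,H,u$ by a constant so that we may take $W(s_0)=0$. Then $u\ge e^{-o(\Gamma)}$ on $\mathcal I$. Note also that

$$
\xi^2/\sigma^2=\tau e^{-\Gamma+o(\Gamma)}. \tag{16}
$$

*Stage 1: both walkers approach the bottom.* Choose $\varepsilon>0$ so that $[s_0-2\varepsilon,s_0+2\varepsilon]$ lies in $(s_-,s_+)$ and $W\le1/4$ on it. Let $J$ be this interval multiplied by $\xi$.

Put $y_0=\xi s_0$, $y_1=\xi(s_0+\varepsilon)$ and $y_2=\xi s_++2R$. Define $\varphi(H(y_0))=0$ and

$$
\varphi'(H(y))=\frac2{\sigma^2}\times
\begin{cases}
\theta\displaystyle\int_{y_0}^y\frac{dz}{H'(z)},&y_0\le y\le y_1,\\[3mm]
\displaystyle\int_y^{y_2}\frac{dz}{H'(z)},&y_1\le y\le y_2,
\end{cases}
$$

where $\theta$ makes $\varphi'$ continuous. Since $W$ has a positive minimum on $[s_0+\varepsilon,s_+]$, we have $\theta\to0$. Use the mirror construction to the left of $y_0$.

The second derivative of $\varphi$ is $2\theta/(\sigma H')^2$ on the inner interval and $-2/(\sigma H')^2$ on the outer one. By Eq. (8), $\varphi(h(X))$ has drift $-1+o(1)$ outside $J$ and drift at most $o(1)$ inside $J$. On the right side, Eqs. (15) and (16) give

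$$
0\le\varphi\le\frac2{\sigma^2}\iint_{y_0\le y\le z\le y_2}\frac{H'(y)}{H'(z)}\,dy\,dz=o(\tau),
$$

and the left side is the same. The sum $\varphi(h(X))+\varphi(h(Y))$ has drift at most $-1/3$ until both walkers are in $J$. This stage therefore takes $o(\tau)$ expected steps.

*Stage 2: the walkers come within $2R$.* At the start of this stage, $Z=|h(X)-h(Y)|$ is at most $\xi e^{\Gamma/4+o(\Gamma)}$. While $|X-Y|>2R$, Eqs. (8) and (9) show that $Z$ is a positive martingale. Its steps have size at most $Z$ and variance at least $\sigma^2e^{-o(\Gamma)}$.

The probability that $Z$ reaches $Z_1=\xi e^{\Gamma/3}$ during this stage is $o(1)$. Below $Z_1$, use

$$
\sqrt{1+s}\le1+s/2-s^2/24\qquad(|s|\le1).
$$

It shows that $\sqrt Z$ has drift at most $-\sigma^2Z_1^{-3/2}e^{-o(\Gamma)}$. The expected duration of the stage, stopped at $Z_1$, is therefore at most

$$
Z_1^2\,\sigma^{-2}e^{o(\Gamma)}=\tau e^{-\Gamma/3+o(\Gamma)}=o(\tau).
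$$

*Stage 3: the walkers meet.* Rescale $h$ so that $u=1$ at the current position of $X$. Within distance $R^2\sqrt K/2$ of this position, $u=1+o(1)$. By Doob's inequality, the walkers leave this neighborhood within $R^2\sqrt K$ steps with probability $O(K^{-1/2})$.

Stop the martingale $Z=h(X)-h(Y)$ at a meeting, at an exit from the neighborhood, or when $|Z|\ge R^2K^{1/8}$. Its steps have size at most $2R$ and variance at least $\sigma^2/2$. The expected stopping time is thus $O(R^2K^{1/4})$.

The drift of $|Z|$ is zero when $|X-Y|>2R$ and at most $2R$ otherwise. By Lemma 2(f), the stopped value has $\mathbf E|Z|=O(R^2)$. The level $R^2K^{1/8}$ is therefore reached with probability $O(K^{-1/8})$. With probability tending to one, the walkers meet within $R^2\sqrt K\ll\tau$ steps.

Finally, fix $B$ and let $t\le B\tau$ in Eq. (2). The preliminary steps of $Y$ and the three stages together take $O(\tau)$ steps with probability tending to one. By Sec. VI B, neither walker leaves its domain during that time. If they share a domain, $g^T\to1$ in probability, uniformly in $t$. Letting $B\to\infty$ proves Eq. (6).

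### D. Averaged spatial profile

The spacing $U$ between consecutive $1$-maxima has Laplace transform $\cosh^{-2}\sqrt{2\lambda}$ and mean $2$. For a stationary renewal process, the probability that $[0,r]$ contains no point is $\Phi(r)=\frac12\mathbb E(U-r)_+$. Hence

$$
\int_0^\infty e^{-\lambda r}\,\Phi(r)\,dr=\frac1\lambda-\frac{\tanh^2\sqrt{2\lambda}}{2\lambda^2}.
$$

The value at $\lambda=0$ is $4/3$. Summing the residues at the double poles $-\lambda_n$ gives Eq. (7). Equivalently, one can integrate twice the valley-size density in Eq. (29) of Ref. [16], whose unit of length is twice ours. This completes the proof of Theorem 2. ∎

### E. Failure at the threshold

To prove Theorem 3, take $\Delta=\lfloor\varepsilon L\rfloor$, with $\varepsilon\le1/4$ fixed and small enough that $\Delta\le N/10$. Since $G\to\infty$,

$$
\rho^F(\Delta,0)=\chi(\Delta)\ge1-1/G-\Delta/L\ge\tfrac12 .
$$

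Along subsequences, $V(\Delta s)$ converges to a Brownian motion with positive finite variance. Wiener measure has full support. For each fixed $A$, the event

$$
|V(\Delta s)-A(1-\cos2\pi s)|\le1\qquad\text{for all }-1\le s\le2
$$

therefore has probability bounded away from zero.

On this event, apply Lemma 4 with $d=\Delta/10$, $J_1=[0,d]$ and $J_2=[3d,4d]$. Apply it also to the mirror images of these intervals, and to the translates of both pairs by $\Delta$. In each case we can take $u_-/u_+\le Ce^{-A}$. The walkers started at $0$ and $\Delta$ thus meet within $B\tau$ steps with probability at most $C_\varepsilon Be^{-A}+o(1)$. By Eq. (2),

$$
\rho_{0\Delta}(0)\le e^{-B}+C_\varepsilon Be^{-A}+o(1).
$$

Taking $B=2$ and then $A$ large proves Theorem 3. ∎

## VII. Discussion

For linear excitatory rings with equal total inputs and wide random bands, the Fourier theory of Ref. [4] extends to global timescales $\tau\ll K^2R^2$, and this order is optimal. Within this range, even a vanishing fraction of the possible connections reproduces the correlations of the uniform network.

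Beyond it, the small left–right imbalances of individual units add up to barriers that separate the ring into domains. The mean activity and the global timescale are unchanged, so neither reveals the transition. It appears in the shape of the correlations. In particular, local spatial connectivity can produce a single-exponential autocorrelation. Observing only one timescale therefore does not exclude such connectivity.

The results have several limits. The errors are additive, so we do not describe the relative decay of correlations that already tend to zero. We require $R\to\infty$ and $K\ge R^\gamma$, and Theorem 2 also requires $\ln\tau\le K^{1/5}$. We do not treat nonlinear interactions or reciprocally correlated weights. The two-dimensional network of Ref. [4] remains open, because there the random imbalance is not the gradient of a potential.

## Appendix A: Estimates for the connectivity matrix

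*Proof of Lemma 1.* The Fourier transform of $b$ is $(1-\hat p)/[\sigma^2(1-\cos\theta)]$. Set $\hat\kappa=(1-\hat b)/(1-\hat p)$, so that

$$
\hat\kappa-1-\hat p=\frac{\hat p^2}{1-\hat p}-\frac1{\sigma^2(1-\cos\theta)} .
$$

Consider $|\operatorname{Re}\theta|\le\pi$ and $|\operatorname{Im}\theta|\le2c/R$. For $|\theta|\le c_1/R$ with $c_1$ small,

$$
1-\hat p=\tfrac12\sigma^2\theta^2\,[1+O(R^2|\theta|^2)].
$$

The poles cancel, and the difference above is $O(1)$.

On the rest of the strip, $|1-\hat p|$ is bounded below if $c$ is small compared with $c_1^2$. Indeed, this holds on the real axis, and the imaginary shift changes $\hat p$ by at most $e^{2c}-1$. The Dirichlet-kernel formula gives $|\hat p|\le C/(R|\theta|)$. The difference is therefore $O((R|\theta|)^{-2})$ there. Shifting the inversion contour to the edge of the strip gives the claimed bound. ∎

*Proof of Lemma 2.* For deterministic $f$, with its supremum norm taken over the band of $x$,

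$$
\mathbb P\big(|Mf(x)|>s\eta\|f\|_\infty\big)\le2e^{-s^2/8}. \tag{A1}
$$

To see this, condition on the multiset of weights in the row, and reveal their positions in decreasing order of weight. By a transposition coupling, revealing a weight $w$ changes the conditional mean by at most $2w\|f\|_\infty$. Since $\sum w^2\le1/K$, Azuma's inequality gives Eq. (A1).

Let $\Omega$ be the event that (a)–(c) hold and that the $l^2$ operator norm on the ring satisfies $\|M\|_2\le\Lambda\eta$. It has the stated symmetries. Each of its conditions fails with probability smaller than any power of $R$:

- The row bound in (a) and the bound (b) follow from Eq. (A1). The spare factor $e^{-c|x-y|/R}$ in Lemma 1 makes the union bound over $y$ converge.
- The entries of a column are independent, are bounded by $1/K$, and have total variance $D\le1/K$. Bernstein's inequality gives the column bound in (a).
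- By Eq. (A1), the $m_x$ are sub-Gaussian with scale $C\mu$, which gives the first bound in (c). The second follows from Eq. (A1) after conditioning on all other rows, because $M_{xx}=0$.
- For the norm we use the matrix Bernstein inequality [23]. A sum of independent centered $N\times N$ matrices of norm at most $\eta$, whose two variance matrices have norm at most $v$, has norm above $s$ with probability at most $2N\exp[-s^2/(2v+2\eta s/3)]$. Decomposing $M$ into its rows gives $v\le2D\le2\eta^2$.

The total-variation bound in (a) follows by summation by parts, since the rows of $M$ sum to zero.

On $\Omega$, the absolute row and column sums of $M$ are at most $3$. Choose a constant $n_0\ge4$ with $(\Lambda\eta)^{n_0}\le R^{-3}$ for large $R$. The matrix $M^{n_0}$ has entries at most $R^{-3}$ and bandwidth $n_0R$. Its $l^1$ and $l^\infty$ norms are therefore $o(1)$, and the Neumann series gives (d).

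For (e), view functions of $(x,y)$ as matrices, so that $\mathcal Pf=(Pf+fP^{\mathsf T})/2$. Expand $\mathcal P^{n_0}\delta-P_0^{n_0}$ into words in $P_0$, $M$ and $M^{\mathsf T}$. A word without $P_0$ has entries at most $R^{-3}$. Every other word contains $P_0$ next to $M$ or $M^{\mathsf T}$. By (a), that product has entries $O(\Lambda\mu)$, and the remaining factors have bounded absolute row and column sums. This proves (e) for $n=n_0$. Larger $n$ follow from

$$
\mathcal P^{n+1}\delta-P_0^{n+1}=\mathcal P(\mathcal P^n\delta-P_0^n)+\tfrac12\big(MP_0^n+P_0^nM^{\mathsf T}\big).
$$

For (f), take $n=n_0$ or $n=\lceil\ln^4R\rceil$. In both cases,

$$
p^{*n}(z)\ge\frac c{R\sqrt n}\qquad\text{for }|z|\le R\sqrt n .
$$

For fixed $n$, this follows from convergence to the density of a sum of uniform variables. For growing $n$, it follows from the local central limit theorem, uniform in $R$, in Proposition 3.1 of Ref. [8]. By (e), walkers within distance $R\sqrt n$ meet in the next $n$ steps with probability at least $c/(2R\sqrt n)$. By the strong Markov property, they spend at most $Cn^{3/2}R$ expected steps within that distance before meeting. ∎

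## Appendix B: Construction of the harmonic coordinate

We prove Proposition 3. The first two steps take place on $\Omega$. The third bounds fluctuations by resampling one row at a time, a standard method in quantitative homogenization [22].

### 1. Equation for the logarithmic slope

Given a small $N$-periodic sequence $v$, define $u$ and $H$ by $u_0=1$, $H(0)=0$ and

$$
H(x+1)-H(x)=u_x(1-v_x/2)=u_{x+1}(1+v_{x+1}/2). \tag{B1}
$$

Then $u$ is the centered first difference of $H$, and the second difference is $\nabla^2H=-vu$. Put

$$
h=H-\tfrac12\sigma^2\,\kappa*\nabla^2H. \tag{B2}
$$

The convolution converges when $\|v\|_\infty\ll1/R$.

The discrete Taylor formula is

$$
H(z)=H(x)+u_x(z-x)+\sum_yf_x(z,y)\,\nabla^2H(y),
$$

where $f_x(z,y)$ equals $(z-y)_+$ for $y>x$, $(y-z)_+$ for $y<x$, and $|z-x|/2$ for $y=x$. Averaging with $p$ gives $(P_0-1)H=\frac12\sigma^2\,b*\nabla^2H$. By Lemma 1, $(P_0-1)h=\frac12\sigma^2\nabla^2H$.

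Applying the same Taylor formula to $Mh$, we obtain

$$
\frac2{\sigma^2}(P-1)h(x)=-v_xu_x+m_xu_x+\sum_y(M_{xy}+F_{xy})\,v_yu_y,
$$

where

$$
F_{xy}=\sum_zM_{xz}\Big[(\kappa-\delta)(z-y)-\frac2{\sigma^2}f_x(z,y)\Big].
$$

The function $f_x(\cdot,y)$ is $1$-Lipschitz, and it vanishes on the band of $x$ if $|y-x|\ge R$. Lemma 2(a,b) therefore gives $|F_{xy}|\le C\Lambda\mu\,e^{-c|x-y|/R}$.

Thus $Ph=h$ exactly when

$$
v=m+Mv+Q(v),\qquad Q(v)_x=\sum_y\Big[F_{xy}\frac{u_y}{u_x}+M_{xy}\Big(\frac{u_y}{u_x}-1\Big)\Big]v_y . \tag{B3}
$$

For fixed $v$, the quantity $Q(v)_x$ depends on the connectivity only through row $x$.

### 2. Solution by contraction

Consider the ball $\|v\|_\infty\le\Lambda^2\mu$. On it, $|\ln(u_y/u_x)|\le2\Lambda^2\mu|x-y|$. Regard the $v_z$, $z\in\mathbb Z$, as separate variables for the moment. The derivative of $\ln(u_y/u_x)$ with respect to $v_z$ is at most $2$ in absolute value, and it vanishes unless $z$ lies between $x$ and $y$, endpoints included. Consequently,

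$$
\Big|\frac{\partial Q_x}{\partial v_z}\Big|=\tilde O\big(\mu\,e^{-c|x-z|/2R}+\eta\,|M_{xz}|\big).
$$

The row and column sums of this bound are $\tilde O(\eta)$. Hence $Q$ is $\tilde O(\eta)$-Lipschitz in both $l^1$ and $l^\infty$ on the ring. Also $Q(0)=0$.

By Lemma 2(c,d), the map $v\mapsto(1-M)^{-1}(m+Q(v))$ is a contraction of the ball into itself. Let $v$ be its unique fixed point, and put $w=v-m$. Then

$$
w=(1-M)^{-1}\big(Mm+Q(v)\big),\qquad\|w\|_\infty=\tilde O(\eta\mu). \tag{B4}
$$

### 3. Cancellation over long intervals

The bound (B4) is too weak to be summed over $\ell$ sites. We show that sums of $w$ have square-root cancellation.

Let $P,P'\in\Omega$ differ only in row $z$. Denote the corresponding quantities for $P'$ by primes, and put $d=v'-v$. Equation (B3) is the same for both matrices at every site other than $z$. Therefore

$$
w'-w=Md+Q(v')-Q(v)+s\,\delta_z,\qquad s=w'_z-(Mv')_z-Q(v')_z . \tag{B5}
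$$

Since $M_{zz}=0$ and $m'=m$ away from $z$, we have $(Mv')_z=(Mm)_z+(Mw')_z$. It follows that $s=\tilde O(\eta\mu)$.

Next substitute $d=(m'-m)+(w'-w)$ into Eq. (B5). Lemma 2(d) and the $l^1$ Lipschitz bound for $Q$ give $\|d\|_1=\tilde O(\mu)$. Now sum Eq. (B5) over an arc $I$, using the column bound of Lemma 2(a) for the term $Md$. This gives

$$
\Big|\sum_{x\in I}(w'_x-w_x)\Big|\le\tilde O(\eta)\,\|d\|_1+|s|=\tilde O(\eta\mu). \tag{B6}
$$

Define $\Sigma_I=\sum_{x\in I}w_x$ on $\Omega$, and $\Sigma_I=0$ otherwise. Reflecting the connectivity about the origin sends $m_x$ to $-m_{-x}$ and $F_{xy}$ to $F_{-x,-y}$. By Eq. (B1) and uniqueness of the fixed point, it sends $u_x$ to $u_{-x}$ and $v_x$ to $-v_{-x}$. Both $\Omega$ and the law of $P$ are invariant under reflections and rotations. Hence $\mathbb E\Sigma_I=0$.

Reveal the rows one at a time. Each martingale increment of $\Sigma_I$ is a conditional expectation of the change caused by resampling one row. Since $|\Sigma_I|\le N$, Eq. (B6) bounds the $L^q$ norm of each increment, for any fixed $q\ge2$, by

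$$
\tilde O(\eta\mu)+2N\big(2\mathbb P(\Omega^c)\big)^{1/q}=\tilde O(\eta\mu).
$$

By the inequalities of Burkholder [24] and Minkowski, the $L^q$ norm of a centered martingale is at most $C_q$ times the root sum of squares of the $L^q$ norms of its increments. Since $N\le\ell\sqrt K$,

$$
\|\Sigma_I\|_{L^q}=\tilde O\big(\sqrt N\,\eta\mu\big)=\tilde O(K^{-1/4}).
$$

There are at most $N^2\le R^8$ arcs. Taking $q>64/\gamma$, Markov's inequality and a union bound show that, with probability tending to one,

$$
\max_I|\Sigma_I|\le K^{-1/8}. \tag{B7}
$$

### 4. Properties of the coordinate

For $0\le y-x\le N$, Eqs. (B1) and (B7) give

$$
\ln\frac{u_y}{u_x}=-\sum_{x<z\le y}v_z+O\big(\|v\|_\infty+N\|v\|_\infty^3\big)=V(y)-V(x)+o(1).
$$

If also $y-x\le R^2\sqrt K$, Lemma 2(c) bounds the potential difference by $\Lambda K^{-1/4}=o(1)$. This proves part (c).

Part (b) follows from Eq. (B1) and the bound $|h(x)-H(x)|\le CR^2\|v\|_\infty u_x=o(R)u_x$. Finally, periodicity of $v$ gives $u_{x+N}=u_Nu_x$. Together with Eqs. (B2) and (B3), this proves part (a). ∎
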